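# Compact location in $\ell_q$ norms: how many facilities must be given up to beat Jung's ratio?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum diameter placement problem asks for $p$ out of $n$ sites with the smallest diameter. For general metrics, Krumke et al. showed that the optimal ratio 2 cannot be improved even if only a polynomially small fraction of the $p$ facilities has to be placed. We ask what this relaxation is worth when the sites lie in $\ell_q$, where $1\le q<\infty$ is fixed and the dimension is part of the input.

Let $J_q=\max\{2^{1/q},2^{1-1/q}\}$, so that $J_2=\sqrt2$. Ratio $J_q+\varepsilon$ is attainable with all $p$ facilities. Assuming the Exponential Time Hypothesis, we show that no fixed ratio $\alpha<J_q$ is attainable in polynomial time even with $p/n^{c/\log\log n}$ facilities, for some $c=c(q,\alpha)>0$. Assuming $\mathsf P\ne\mathsf{NP}$, the same holds for every constant fraction of $p$. These lower bounds use the recently announced proof of the Unique Games Conjecture. In contrast, for every $\gamma>0$ some ratio strictly below $J_q$ is attainable with $p^{1-\gamma}/3$ facilities.

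## 1. Introduction and motivation

A job asks for $p$ processors that are close to one another, or an analyst asks for $p$ data points that form a tight cluster. Krumke, Marathe, Noltemeier, Radhakrishnan, Ravi and Rosenkrantz [14] call such tasks *compact location problems*. For the diameter objective under the triangle inequality, they give a 2-approximation and show that the factor is optimal unless $\mathsf P=\mathsf{NP}$.

In both applications the number $p$ is negotiable, and one may prefer a smaller placement if it is tighter. Lemma 5.3 of [14], stated there for a budget on the diameter, shows that this does not help in general metrics. Beating the factor 2 remains hard if only $2p/n^{1/6-\varepsilon}$ facilities need to be placed.

That proof encodes an arbitrary graph by distances 1 and 2, which cannot be done in Euclidean space. There, Jung's theorem lowers the attainable ratio to $\sqrt2+\varepsilon$. This suggests the following question.

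> How many facilities must a polynomial-time algorithm give up in order to beat the ratio supplied by Jung's theorem?

We answer it for every $\ell_q$ with $1\le q<\infty$. Under the assumptions listed in Theorem 3.1, giving up a constant factor does not help, and neither does giving up a factor $n^{c/\log\log n}$. Giving up a factor $3p^\gamma$ does help, however small $\gamma>0$ is.

Section 2 gives definitions, Section 3 states the results, and Section 4 discusses earlier work. The lower bounds are proved in Section 5 and the algorithms are given in Section 6. Section 7 treats two distance functions, and Section 8 concludes.

## 2. Preliminaries and problem definitions

**Definition 2.1.** An instance of $\ell_q$-(Min-Dia) consists of $n$ sites with rational coordinates and an integer $2\le p\le n$. The dimension is part of the input, and sites may coincide. We write $\mathscr D(P)$ for the $\ell_q$-diameter of a set $P$ of sites, and $OPT$ for its minimum over $|P|=p$. An algorithm has *ratio $\alpha$ and loss $\lambda$* if it always returns a set $P$ with $|P|\ge p/\lambda$ and $\mathscr D(P)\le\alpha\cdot OPT$.

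Algorithms are deterministic, and $\log$ has base 2. We use the Exponential Time Hypothesis (ETH) in the form that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [11].

In Section 5, $\|\cdot\|$ is the Euclidean norm. A *cloud* is a finite multiset $X$ of unit vectors whose members are matched into pairs $\{\xi,-\xi\}$. It is *$\delta$-flat* if
$$\mathbb E_{\xi\in X}|F(\xi)|\le\delta$$
for every odd 1-Lipschitz real function $F$ on the ambient space. We measure the disagreement in sign between two vectors by
$$\operatorname{neg}(\xi,\xi')=\sum_\omega\max\{0,-\xi(\omega)\xi'(\omega)\}.$$
Note that $\langle\xi,\xi'\rangle\ge-\operatorname{neg}(\xi,\xi')$.

A *unique game* is a bipartite graph in which each edge $e=(u_e,v_e)$ carries a permutation $\varphi_e$ of $[R]$. A labeling satisfies $e$ if $\varphi_e$ maps the label of $u_e$ to the label of $v_e$. The *value* of the game is the largest fraction of edges that a labeling can satisfy.

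**Theorem 2.2** ([17, Theorem 1.1]). *For all $\eta,\eta'\in(0,1/2)$ there are an $R$ and a polynomial-time reduction from 3SAT to unique games over $[R]$. Satisfiable formulas yield value at least $1-\eta$, and unsatisfiable formulas yield value at most $\eta'$.*

This is Khot's Unique Games Conjecture [12]. Its proof is a recent preprint, and all our lower bounds depend on it.

**Theorem 2.3** (Austin [5, Theorem 1.2], rescaled). *For all $K,\eta>0$ there is a $j_0$ with the following property. For every $N$ and every $f:(\mathbb R/\mathbb Z)^N\to\mathbb R$ that is $K$-Lipschitz in the maximum metric, there is $J\subseteq[N]$ with $|J|\le j_0$ and $\|f-\mathbb E[f\mid x_J]\|_{L_1}\le\eta$.*

We also use the Efron–Stein inequality, the bounded differences inequality and the variational formula for relative entropy; see [8].

## 3. Summary of results

**Theorem 3.1.** *Fix $1\le q<\infty$ and $1\le\alpha<J_q$. Given Theorem 2.2, no polynomial-time algorithm for $\ell_q$-(Min-Dia) has ratio $\alpha$ and loss $\lambda$ in any of the following cases.*

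1. *$\lambda$ is a constant, unless $\mathsf P=\mathsf{NP}$.*
2. *$\lambda=2^{(\log n)^{1-\gamma}}$ for a fixed $\gamma\in(0,1)$, unless $\mathsf{NP}$ has quasi-polynomial time algorithms.*
3. *$\lambda=n^{c/\log\log n}$ for a suitable $c=c(q,\alpha)>0$, unless ETH fails.*

**Theorem 3.2.** *Fix $1\le q<\infty$.*

1. *For every $\varepsilon>0$, $\ell_q$-(Min-Dia) has a polynomial-time algorithm with ratio $J_q+\varepsilon$ and loss 1.*
2. *For every $\gamma>0$ there are an $\alpha<J_q$ and a polynomial-time algorithm with ratio $\alpha$ and loss $3p^\gamma$.*

The main result is Theorem 3.1, especially its last two parts. Their proof rests on an amplification lemma (Lemma 5.3). It turns a constant bound on odd Lipschitz functions of a cloud into an exponential bound on the subsets of its powers that avoid nearly antipodal pairs. Part 1 of Theorem 3.2 uses standard tools and is included to show that $J_q$ is the exact threshold.

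## 4. Related work

In the plane the problem is solvable exactly [2]. The closest earlier work is by Afshani and Hatami [1], who consider Euclidean space of high dimension. They obtain ratio $\sqrt2+\varepsilon$ without loss, and prove NP-hardness for ratio $\sqrt{4/3}-\varepsilon$ with loss $95/94-\varepsilon$. Theorem 3.1 raises that ratio to the optimal one and, under ETH, raises the loss to an almost polynomial one.

Fleischmann et al. [9] study partitions into a fixed number of parts of small diameter. They prove hardness factors $1.304$ in $\ell_2$ and $1.5-\varepsilon$ in $\ell_1$. They also observe that instances hard at Jung's ratio must give rise to graphs of large odd girth. Our second algorithm combines this observation with the breadth-first search argument for such graphs [16]. The Jung constant of $L_q$ was determined in [18].

Our reduction uses several known ideas.

- Composing unique games with a code decoded through influences follows [13, 6]. The graphs built there come with no geometric realization.
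- Passing to a cover in order to obtain a Hilbert embedding is in the spirit of [4].
- Summing a Dirichlet energy over the factors of a product appears in [3].
- Amplification by products is classical for independent sets [7], where a conflict in one coordinate suffices. Here a conflict is needed in almost all coordinates at once, and we use an entropy argument related to Marton's [15].

## 5. Hardness results

We build a gadget (Section 5.1) and use it to show that flatness is hard to recognize (Section 5.2). We then amplify the gap (Section 5.3) and move to $\ell_q$ (Section 5.4).

### 5.1. A coding gadget

**Lemma 5.1.** *For all $\varepsilon,\delta\in(0,1)$ there is an integer $t$ such that the following objects exist for every $N\ge1$: a cloud $(w_z)_{z\in G}$ in some $\mathbb R^\Omega$, sets $G_1,\dots,G_N\subseteq G$, and maps $I_1,\dots,I_N:\mathbb R^G\to[0,\infty)$. They have these properties.*

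- **(G1)** *The permutations $\varphi$ of $[N]$ act on $G$, and act on $\mathbb R^\Omega$ by coordinate permutations $U_\varphi$. Moreover $U_\varphi w_z=w_{\varphi z}$, $\varphi G_a=G_{\varphi(a)}$ and $I_a(f\circ\varphi)=I_{\varphi(a)}(f)$.*
- **(G2)** *$|G_a|=|G|/3$, and $\operatorname{neg}(w_z,w_{z'})\le\varepsilon$ for $z,z'\in G_a$.*
- **(G3)** *$|I_a(f)-I_a(g)|\le2\|f-g\|_\infty$. For each $f$, at most $t$ of the numbers $I_a(f)$ are nonzero.*
- **(G4)** *If $f(z)=F(w_z)$ with $F$ odd and 1-Lipschitz, and $\mathbb E|f|\ge\delta$, then $I_a(f)\ge1/t$ for some $a$.*

**Proof.** Put $\sigma=\delta/12$. Choose a multiple $Q$ of 6 with $2e^{-\sigma^2Q/12}\le\varepsilon$. Neither number depends on $N$. For $j\in\mathbb Z_Q$ let $|j|$ be its cyclic distance from 0.

*The index set.* Let $S=\{-1,0,1\}^N$. For $y\in\mathbb Z_Q^S$ put
$$|y|_1=\sum_{s\in S}|y_s|,\qquad \chi(y)=\sum_{s\in S}y_s\,s\in\mathbb Z_Q^N .$$
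Every $x\in\mathbb Z_Q^N$ is a sum of $|x|_\infty=\max_a|x_a|$ members of $S$, and of no fewer. Hence
$$|x|_\infty=\min\{|y|_1:\chi(y)=x\}.\tag{1}$$

Let $M=(3^NQ)^2$ and $\Omega=(\mathbb Z_Q^S)^M$, and define
$$G=\{(z^1,\dots,z^M)\in\Omega:\chi(z^1)=\dots=\chi(z^M)\},\qquad \rho(z,z')=\frac1M\sum_{i}|z^i-z'^i|_1 .$$
Write $\chi(z)$ for the common value. It is uniformly distributed when $z$ is uniform in $G$. By (1), $\rho(z,z')\ge|\chi(z)-\chi(z')|_\infty$.

Let $\bar z$ arise from $z$ by adding $Q/2$ to the entry indexed by $(1,\dots,1)\in S$ in every $z^i$. The map $z\mapsto\bar z$ is an isometric involution, and it adds $Q/2$ to every coordinate of $\chi(z)$. Permutations of $[N]$ act on $S$, hence on $\Omega$ and $G$. They preserve $\rho$ and commute with $\chi$ and with the involution. Set
$$G_a=\{z\in G:\chi(z)_a\in\{0,\dots,Q/3-1\}\}.$$

*The vectors.* Let $\theta=\sigma^2/(2M)$, so that $\theta\le2/Q$. Choose a nonnegative unit vector $\kappa\in\mathbb R^{\mathbb Z_Q}$ that is constant on each of two complementary half-cycles, with the two values differing by $\sqrt\theta$. Its inner product with its shift by $j$ is $1-\theta|j|$.

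Define a nonnegative unit vector $\psi_z\in\mathbb R^\Omega$ by $\psi_z(\omega)=\prod_{i,s}\kappa(\omega^i_s-z^i_s)$. Then $\langle\psi_z,\psi_{z'}\rangle=\prod_{i,s}(1-\theta|z^i_s-z'^i_s|)$. Thus, with $\rho=\rho(z,z')$,
$$1-\sigma^2\rho/2\le\langle\psi_z,\psi_{z'}\rangle\le e^{-\sigma^2\rho/2}.\tag{2}$$
The number $\beta=\|\psi_z-\psi_{\bar z}\|$ does not depend on $z$. Since $\rho(z,\bar z)=Q/2$, (2) gives $\beta\ge1$. Put
$$w_z=(\psi_z-\psi_{\bar z})/\beta .$$
Then $w_{\bar z}=-w_z$, and (2) gives
$$\|w_z-w_{z'}\|\le2\sigma\sqrt{\rho(z,z')}\le\sigma+\sigma\rho(z,z').\tag{3}$$
If $z,z'\in G_a$, then $\rho(z,\bar z')=\rho(\bar z,z')\ge Q/6$. Because the $\psi$'s are nonnegative,
$$\operatorname{neg}(w_z,w_{z'})\le\langle\psi_z,\psi_{\bar z'}\rangle+\langle\psi_{\bar z},\psi_{z'}\rangle\le2e^{-\sigma^2Q/12}\le\varepsilon.$$
This proves (G2).

*The decoder.* For any $f:G\to\mathbb R$ define
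$$\begin{aligned}
f_1(z)&=\min_{z'\in G}\,[f(z')+\sigma\rho(z,z')] &&(z\in G),\\
f_2(x)&=\mathbb E[f_1(z)\mid\chi(z)=x] &&(x\in\mathbb Z_Q^N),\\
f_3(x)&=\min_{x'\in\mathbb Z_Q^N}[f_2(x')+\sigma|x-x'|_\infty] &&(x\in(\mathbb R/Q\mathbb Z)^N).
\end{aligned}$$
Give the torus its uniform probability measure, and let $E_a$ average over its $a$th coordinate. Put $\operatorname{Inf}_a(f)=\|f_3-E_af_3\|_{L_1}$.

Each of the three operations commutes with permutations of $[N]$ and is 1-Lipschitz in the supremum norm. So $\operatorname{Inf}_a$ is equivariant as in (G1) and 2-Lipschitz as in (G3). The function $f_3$ is $\sigma$-Lipschitz in the maximum metric, so $\sum_a|\partial_af_3|\le\sigma$ almost everywhere. Therefore
$$\sum_a\operatorname{Inf}_a(f)\le Q\sum_a\mathbb E|\partial_af_3|\le\sigma Q.\tag{4}$$

Now let $f$ be as in (G4). We compare it with $f_1$, $f_2$ and $f_3$ in turn.

- By (3), $f-\sigma\le f_1\le f$.
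- The function $f_1$ is $\sigma$-Lipschitz for $\rho$. Given $\chi(z)$, the blocks $z^i$ are independent, and changing one of them changes $f_1$ by at most $\sigma3^NQ/M$. By the Efron–Stein inequality the conditional variance is at most $\sigma^2$. Thus $\mathbb E|f_1(z)-f_2(\chi(z))|\le\sigma$.
- By (1), a translation by a suitable $(y,\dots,y)$ maps the fiber over $x$ onto the fiber over $x'$ and moves every point by $|x-x'|_\infty$. So $f_2$ is $\sigma$-Lipschitz, $f_3$ extends it, and $|f_3(x)-f_2(\lfloor x\rfloor)|\le\sigma$.

Hence uniform $z\in G$ and uniform $x$ in the torus can be coupled so that $\mathbb E|f(z)-f_3(x)|\le3\sigma$. Since $\mathbb Ef=0$, we get
$$\|f_3-\mathbb Ef_3\|_{L_1}\ge\delta-6\sigma=\delta/2.$$

Apply Theorem 2.3 with $K=\sigma Q$ and $\eta=\delta/4$, taking $j_0\ge1$. It gives a set $J$ of size at most $j_0$ with
$$\frac\delta4\le\big\|\mathbb E[f_3\mid x_J]-\mathbb Ef_3\big\|_{L_1}\le\Big\|f_3-\Big(\prod_{a\in J}E_a\Big)f_3\Big\|_{L_1}\le\sum_{a\in J}\operatorname{Inf}_a(f).$$
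The middle step holds because conditioning on $x_J$ is a contraction, and the last step follows by telescoping. So some $\operatorname{Inf}_a(f)$ is at least $2\tau$, where $\tau=\delta/(8j_0)$.

Finally, set $I_a=\max\{0,\operatorname{Inf}_a-\tau\}$ and $t=\lceil\max\{1,\sigma Q\}/\tau\rceil$. Then (G1) and (G4) hold, (G3) follows from (4), and $t$ does not depend on $N$. □

### 5.2. From unique games to flat clouds

**Proposition 5.2.** *For all $\varepsilon,\delta\in(0,1)$ there is a polynomial-time reduction from 3SAT to clouds $X$ with the following properties.*

1. *If the formula is satisfiable, some $Y\subseteq X$ has $|Y|\ge|X|/4$ and $\operatorname{neg}(\xi,\xi')\le\varepsilon$ for all $\xi,\xi'\in Y$.*
2. *If the formula is unsatisfiable, $X$ is $\delta$-flat.*
3. *Each vector has at most $s_0$ nonzero entries, taken from a fixed finite set of reals. This set and $s_0$ depend only on $\varepsilon$ and $\delta$.*

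**Proof.** Take $t$ from Lemma 5.1 for the parameters $\varepsilon$ and $\delta/4$. Choose an integer $r>128t^3/\delta$. Apply Theorem 2.2 with $\eta=1/(4r)$ and $\eta'=\delta/(8t^2)$, obtaining a game with vertices $V$, edges $E$ and alphabet $[R]$. Use the gadget with $N=R^r$, and identify $[N]$ with $[R]^r$. For a permutation $\varphi$ of $[R]$, let $\varphi^{(j)}$ apply it in position $j$.

*Construction.* Let $\mathbf e=(e_1,\dots,e_r)\in E^r$ and $b\in\{0,1\}^r$. Let $v(\mathbf e,b)\in V^r$ have $j$th entry $u_{e_j}$ if $b_j=0$, and $v_{e_j}$ if $b_j=1$. For fixed $\mathbf e$ these $2^r$ tuples are distinct. For $x\in[0,1]^r$ put
$$\varphi(\mathbf e,b)=\prod_{j:\,b_j=1}\varphi_{e_j}^{(j)},\qquad c_b(x)=\prod_{j:\,b_j=0}\cos\frac{\pi x_j}2\prod_{j:\,b_j=1}\sin\frac{\pi x_j}2 .$$
The permutations in the first product commute. In $\mathbb R^{V^r}\otimes\mathbb R^\Omega$ define
$$\Phi(\mathbf e,x,z)=\sum_b c_b(x)\,\mathbf 1_{v(\mathbf e,b)}\otimes U_{\varphi(\mathbf e,b)}w_z .\tag{5}$$

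The vector $(c_b(x))_b$ has norm 1, and its partial derivatives are orthogonal and have norm $\pi/2$. So $\Phi$ is 2-Lipschitz in $x$. For fixed $(\mathbf e,x)$, it is the image of $w_z$ under a linear isometry.

Let $L=\lceil4\sqrt r/\delta\rceil$. The cloud $X$ consists of the vectors (5) for all $\mathbf e$, all $z$ and all $x\in\{0,1/L,\dots,(L-1)/L\}^r$. It has polynomial size and satisfies property 3.

*Satisfiable formulas.* Fix a labeling that satisfies a fraction $1-\eta$ of the edges, and label tuples of vertices entrywise. Let $Y$ consist of the vectors for which every $e_j$ is satisfied and $z\in G_a$, where $a$ is the label of $v(\mathbf e,0)$. Then $|Y|/|X|\ge(1-r\eta)/3=1/4$.

By (G1), the block of such a vector at a tuple $v$ is a nonnegative multiple of some $w_{z'}$ with $z'\in G_{a'}$, where $a'$ is the label of $v$. The multipliers form a unit vector. So (G2) and the Cauchy–Schwarz inequality give $\operatorname{neg}\le\varepsilon$ on $Y$.

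*Unsatisfiable formulas.* Suppose that $F$ is odd and 1-Lipschitz with $\mathbb E_X|F|>\delta$. From now on $x$ is uniform in the whole cube $[0,1]^r$. Put $f_{\mathbf e,x}(z)=F(\Phi(\mathbf e,x,z))$.

Rounding $x$ down to the grid changes this function by at most $2\sqrt r/L\le\delta/2$, and $|f_{\mathbf e,x}|\le1$. Hence $\mathbb E_z|f_{\mathbf e,x}|\ge\delta/4$ with probability at least $\delta/4$ over $(\mathbf e,x)$. Call such pairs *good*.

Let $H_a(\mathbf e,x)=I_a(f_{\mathbf e,x})$. By (G4), at a good pair some $H_a$ is at least $1/t$. By (G3), each $H_a$ is 4-Lipschitz in $x$, and at most $t$ of them are nonzero at any point. A nonnegative function has zero gradient at an interior zero where it is differentiable. Therefore, almost everywhere,
$$\sum_{j=1}^r\sum_a(\partial_jH_a)^2\le16t.\tag{6}$$

Fix a position $j$, and fix $e_i$ and $x_i$ for all $i\ne j$. Write $e=e_j$. At $x_j=0$ the function $f_{\mathbf e,x}$ depends on $e$ only through $u_e$. More precisely, (5) shows that there are functions $g_u:G\to\mathbb R$ for $u\in V$, independent of $e$, with
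$$f_{\mathbf e,x}=g_{u_e}\ \text{ at }x_j=0,\qquad f_{\mathbf e,x}=g_{v_e}\circ\varphi_e^{(j)}\ \text{ at }x_j=1 .$$

Give each vertex $u$ the list $\mathcal L(u)=\{a_j:I_a(g_u)>0\}$, which has at most $t$ labels. Call $e$ *linked* if $\varphi_e(\mathcal L(u_e))$ meets $\mathcal L(v_e)$. Choosing labels at random from the lists satisfies each linked edge with probability at least $t^{-2}$. So at most a fraction $t^2\eta'=\delta/8$ of the edges are linked.

If $e$ is not linked, then by (G1) every $H_a$ vanishes at $x_j=0$ or at $x_j=1$. If in addition the segment $0\le x_j\le1$ contains a good pair, some $H_a$ varies by at least $1/t$ along it. For this $a$ we have $\int_0^1(\partial_jH_a)^2\,dx_j\ge t^{-2}$.

Now let $e$ and the previously fixed data be random. The segment contains a good pair with probability at least $\delta/4$, and $e$ is linked with probability at most $\delta/8$. Thus
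$$\mathbb E\sum_a(\partial_jH_a)^2\ge\frac{\delta}{8t^2}.$$
Summing over $j$ and using (6) gives $r\le128t^3/\delta$, a contradiction. □

### 5.3. Amplifying the gap

Flatness says nothing about even functions, so a flat cloud need not have concentration of measure. For this reason we cannot simply tensorize a concentration inequality. Instead we tilt the product measure towards the given set, and show that the signs of the coordinates remain almost uniform.

**Lemma 5.3.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let $X$ be a $\delta$-flat cloud, let $k\ge1$, and let $A\subseteq X^k$ satisfy $|A|\ge8^{-k}|X|^k$. Then there are $a,a'\in A$ with*
$$\sum_{i=1}^k\|a_i+a_i'\|\le\varepsilon k .$$

**Proof.** Put $\Lambda=(4\ln8)/\varepsilon$ and $\delta=\varepsilon^2/(32\Lambda e^{2\Lambda})$. For any $k$-tuple $\xi$ of vectors let
$$h(\xi)=\min_{a\in A}\sum_i\|\xi_i-a_i\|.$$
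Let $\mu$ be the uniform measure on $X^k$, and let $\nu=e^{-\Lambda h}\mu/Z$ be a probability measure. Here $Z\ge\mu(A)\ge8^{-k}$. The relative entropy of $\nu$ with respect to $\mu$ equals $-\Lambda\,\mathbb E_\nu h-\ln Z$ and is nonnegative. Hence
$$\mathbb E_\nu h\le\varepsilon k/4.\tag{7}$$

*Single sign changes are cheap.* Let $\xi^{(i)}$ be $\xi$ with its $i$th entry negated, and put $\Delta_i=h(\xi^{(i)})-h(\xi)$. Fix the entries other than $\xi_i$. As a function of $\xi_i$, the quantity $\Delta_i$ is odd and 2-Lipschitz. The conditional law of $\xi_i$ under $\nu$ has density at most $e^{2\Lambda}$ with respect to the uniform law on $X$, because $X$ has diameter at most 2. Flatness therefore gives
$$\mathbb E_\nu|\Delta_i|\le2\delta e^{2\Lambda}.\tag{8}$$

*The signs have almost full entropy.* Choose a representative in each matched pair of $X$. Describe $\xi\sim\nu$ by its tuple $O$ of pairs and its sign vector $s\in\{\pm1\}^k$. Let $H$ denote entropy in nats.

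Given $O$ and the other signs $s_{-i}$, the actual value of $s_i$ has conditional probability $1/(1+e^{-\Lambda\Delta_i})$. Since $1+e^{-y}\ge2e^{-y/2}$,
$$\ln2-H(s_i\mid O,s_{-i})=\mathbb E_\nu\ln\frac2{1+e^{-\Lambda\Delta_i}}\le\frac\Lambda2\,\mathbb E_\nu\Delta_i .$$
By the chain rule, $H(s\mid O)\ge\sum_iH(s_i\mid O,s_{-i})$. Together with (8) this yields
$$K:=k\ln2-H(s\mid O)\le\Lambda e^{2\Lambda}\delta k=\varepsilon^2k/32.\tag{9}$$
The number $K$ is the average over $O$ of the relative entropy of the conditional law of $s$ with respect to uniform signs.

*Changing all signs is cheap.* Let $g(\xi)=h(-\xi)-h(\xi)$. For fixed $O$ and uniform signs, $g$ has mean zero, and changing one sign changes it by at most 4. The bounded differences inequality gives $\ln\mathbb E\,e^{\theta g}\le2\theta^2k$ for $\theta>0$.

Apply the variational formula for each $O$ and average. This gives $\theta\,\mathbb E_\nu g\le K+2\theta^2k$. With $\theta=\varepsilon/8$ and (9), we obtain $\mathbb E_\nu g\le\varepsilon k/2$. By (7),
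$$\mathbb E_\nu[h(\xi)+h(-\xi)]=2\,\mathbb E_\nu h+\mathbb E_\nu g\le\varepsilon k .$$
Pick $\xi$ with $h(\xi)+h(-\xi)\le\varepsilon k$. Let $a$ and $a'$ be the members of $A$ attaining $h(\xi)$ and $h(-\xi)$. The triangle inequality completes the proof. □

### 5.4. Passing to $\ell_q$

**Proposition 5.4.** *Fix $1\le q<\infty$ and $1\le\alpha<J_q$. There are a constant $C$ and an algorithm with the following behavior. Given a 3SAT formula with $m\ge2$ clauses and an integer $k\ge1$, it runs in time $m^{O(k)}$. It outputs an instance of $\ell_q$-(Min-Dia) with $2^k\le n\le m^{Ck}$, and a number $B$, such that:*

1. *if the formula is satisfiable, then $OPT\le B$;*
2. *otherwise every set of at least $2^{-k}p$ sites has diameter greater than $\alpha B$.*

**Proof.** Let $\varepsilon$ be small in terms of $q$ and $\alpha$. Take $\delta$ from Lemma 5.3 and then $X$ from Proposition 5.2. The sites are indexed by $X^k$, and $p=\lceil4^{-k}n\rceil$.

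In the satisfiable case, $Y^k$ has at least $p$ members. In the other case, any $2^{-k}p$ sites include a pair $a,a'$ as in Lemma 5.3. It remains to assign coordinates.

*The case $q\ge2$.* View a tuple as the unit vector $k^{-1/2}(\xi_1,\dots,\xi_k)$. Members of $Y^k$ then have pairwise $\operatorname{neg}\le\varepsilon$, while $\|a+a'\|^2\le2\varepsilon$. Apply the Mazur map $\Psi(y)=\operatorname{sgn}(y)|y|^{2/q}$ to every coordinate. The images are unit vectors of $\ell_q$. For real $y,y'$,
$$\begin{aligned}
|\Psi y-\Psi y'|&\le\max\{|y|,|y'|\}^{2/q}+\max\{0,-yy'\}^{1/q},\\
|\Psi y+\Psi y'|&\le2|y+y'|^{2/q}.
\end{aligned}$$
By the first inequality, the image of $Y^k$ has diameter at most $2^{1/q}+\varepsilon^{1/q}$. By the second,
$$\|\Psi a-\Psi a'\|_q\ge2-\|\Psi a+\Psi a'\|_q\ge2-2(2\varepsilon)^{1/q}.$$
The quotient of these bounds tends to $2^{1-1/q}=J_q$ as $\varepsilon\to0$.

After scaling by $k^{1/q}$, each site has at most $s_0k$ nonzero entries, taken from a fixed finite set. Fixed rational approximations of these entries therefore preserve the gap.

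*The case $q<2$.* A Gaussian hyperplane separates $\xi$ and $\xi'$ with probability $\angle(\xi,\xi')/\pi$ [10]. By property 3 of Proposition 5.2, there are only constantly many pairs $(\xi,\xi')$ up to permuting and deleting zero coordinates. So we may replace the Gaussian entries by variables uniform on a fixed set of $2^j$ reals, changing each of these probabilities by at most $\varepsilon$.

Only $2s_0$-wise independence matters. Polynomials of degree less than $2s_0$ over a field of characteristic 2 provide such a sample space of polynomial size. Map $\xi$ to its vector of signs over this sample space, and map a tuple to the concatenation of its $k$ sign vectors.

Members of $Y$ have inner products at least $-\varepsilon$. Hence two members of $Y^k$ differ in at most a fraction $\frac12+2\varepsilon$ of the coordinates. Since $\pi-\angle(\xi,\xi')\le\frac\pi2\|\xi+\xi'\|$, the sites $a$ and $a'$ differ in at least a fraction $1-2\varepsilon$. The quotient of the corresponding $\ell_q$-distances tends to $2^{1/q}=J_q$ as $\varepsilon\to0$.

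In both cases, take $B$ slightly above the bound on the diameter of $Y^k$. □

**Proof of Theorem 3.1.** Suppose an algorithm has ratio $\alpha$ and loss $\lambda$, and choose $k$ so that $\lambda(n)\le2^k$. On the instance of Proposition 5.4, its output has diameter at most $\alpha B$ exactly when the formula is satisfiable. This decides 3SAT in time $m^{O(k)}$.

For part 1, take $k$ constant.

For part 2, take $k=\lceil(C\log m)^{1/\gamma}\rceil$. Then $\log n\le k^{1+\gamma}$, so $(\log n)^{1-\gamma}\le k$. The running time is quasi-polynomial.

For part 3, take $k=\lceil\sqrt m\rceil$. Then $\log n\le Ck\log m$ and $\log\log n\ge\frac12\log m$. So $n^{c/\log\log n}\le2^k$ for $c=1/(2C)$. The running time is $2^{O(\sqrt m\log m)}$, which contradicts ETH. □

## 6. Approximation algorithms

We may assume $q\ge2$, for the following reason. If $q<2$, the sites with distances $\|x-y\|_q^{q/2}$ embed isometrically in Euclidean space [20]. A ratio $\alpha$ there becomes $\alpha^{2/q}$ in $\ell_q$, and $(\sqrt2)^{2/q}=J_q$. The embedding need not be computed. Apart from distances between sites, we only use distances to averages of sites, and in Euclidean space
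$$\Big\|x-\frac1s\sum_iy_i\Big\|^2=\frac1s\sum_i\|x-y_i\|^2-\frac1{2s^2}\sum_{i,j}\|y_i-y_j\|^2 .$$

We also assume $OPT>0$, since the other case is trivial. We describe the algorithms with exact norms. The guarantees leave constant slack, so polynomial precision suffices.

### 6.1. Placing all the facilities

The generic heuristic of [14] tries every site as a center. We try every average of a constant number of sites.

**Lemma 6.1.** *For $q\ge2$ and $\zeta>0$ there is an integer $s$ with the following property. Every finite set $P\subset\ell_q$ lies within distance $(1+\zeta)2^{-1/q}\mathscr D(P)$ of the average of some $s$ of its points, with repetitions allowed.*

**Proof.** We first recall an interpolation inequality from [21]. Fix a probability measure, and let $Tg(x)=\mathbb E_y[g(x,y)-g(y,x)]$. This operator has norm at most 2 on $L_\infty$. Its adjoint sends $h$ to $h(x)-h(y)$, so it has norm at most $\sqrt2$ on $L_2$. By the Riesz–Thorin theorem its norm on $L_q$ is at most $2^{1-1/q}$.

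Apply this coordinatewise to $g(x,y)=x-y$. For independent $x,y$ drawn from any distribution on $P$,
$$2\,\mathbb E\|x-\mathbb Ex\|_q^q\le\mathbb E\|x-y\|_q^q\le\mathscr D(P)^q .$$
By the minimax theorem, some $o\in\operatorname{conv}P$ is within $2^{-1/q}\mathscr D(P)$ of every point of $P$.

Following Maurey [19], draw $s$ independent points of $P$ with mean $o$. Since $\ell_q$ has type 2, the expected distance of their average from $o$ is $O_q(\mathscr D(P)/\sqrt s)$. Now take $s$ large enough. □

**Proof of Theorem 3.2, part 1.** Among all averages of $s$ sites, choose the point $o$ whose distance $\rho$ to its $p$th nearest site is smallest. Let $P$ consist of the $p$ sites nearest to $o$. By Lemma 6.1,
$$\mathscr D(P)\le2\rho\le(1+\zeta)J_q\,OPT.\tag{10}$$
Taking $\zeta=\varepsilon/2$ proves the claim. □

### 6.2. Giving up a small polynomial factor

**Proof of Theorem 3.2, part 2.** Let $j=\lceil1/\gamma\rceil$. Choose $\eta\in(0,1)$ so small that $\beta=(2^q-(2-\eta)^q)^{1/q}$ satisfies $(2j+1)\beta\le2(1-\eta)$. Compute $o$, $\rho$ and $P$ as above with $\zeta=\eta/2$. Translate and scale so that $o=0$ and $\rho=1$. Then run the following procedure.

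> **Procedure THIN**
>
> 1. Form the graph on $P$ that joins $x$ and $y$ when $\|x-y\|_q>2-\eta$.
> 2. While the graph has a vertex, do the following.
>    - Compute the breadth-first layers $V_0,V_1,\dots$ from any vertex, and put $V_{-1}=\emptyset$.
>    - Find the least $i\ge0$ with $|V_{i+1}|\le p^{1/(j+1)}|V_i|$.
>    - Add $V_i$ to the output, and delete $V_{i-1}\cup V_i\cup V_{i+1}$.

For an edge $xy$ we have $\|x\|_q>1-\eta$, and Clarkson's inequality gives $\|x+y\|_q\le\beta$. Along a closed walk $x_0,x_1,\dots$ of odd length, $2x_0$ is the alternating sum of the vectors $x_i+x_{i+1}$. So every such walk has length greater than $2j+1$. Consequently each of the layers $V_0,\dots,V_j$ is an independent set.

The chosen index $i$ is at most $j$, since otherwise $|V_{j+1}|>p$. All neighbors of $V_i$ are deleted, so the output is independent. By the minimality of $i$, the layer $V_i$ is nonempty and $|V_{i-1}|\le|V_i|$. Each round therefore keeps at least a fraction $1/(2+p^{1/(j+1)})\ge p^{-\gamma}/3$ of the vertices it deletes.

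The output thus has at least $p^{1-\gamma}/3$ sites. By (10), its diameter is at most
$$(2-\eta)\rho\le(1-\eta^2/4)J_q\,OPT .\qquad\square$$

## 7. Extension to two distance functions

In the problem (Min-Dia, Dia) of [14], one minimizes the $c$-diameter of $p$ sites subject to a bound $B$ on their $d$-diameter. Performance $(\alpha,\beta)$ means ratio $\alpha$ for the objective, with the bound exceeded by a factor of at most $\beta$. The algorithm may report failure if no feasible placement exists.

**Corollary 7.1.** *Let $c$ be an $\ell_q$-distance and $d$ an $\ell_{q'}$-distance, for fixed $q,q'\in[1,\infty)$. For every $\varepsilon>0$, performance $(J_q+\varepsilon,J_{q'}+\varepsilon)$ is attainable in polynomial time. Given Theorem 2.2, and unless $\mathsf P=\mathsf{NP}$, no performance $(\alpha,\beta)$ with constants $\alpha<J_q$ or $\beta<J_{q'}$ is attainable.*

**Proof.** Apply Lemma 6.1 to $d$, or to its Euclidean image if $q'<2$. It gives polynomially many sets of $d$-diameter at most $(J_{q'}+\varepsilon)B$ such that every feasible placement lies in one of them. Run the algorithm of Section 6.1 for $c$ on each of these sets that has at least $p$ sites, and return the best result. Report failure if there is no such set.

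For the lower bounds, use Proposition 5.4 with $k=1$ for one distance function, and let the other be identically zero. □

## 8. Concluding remarks

Table 1 compares the infimum of the ratios attainable in polynomial time. All lower bounds in the last column use Theorem 2.2.

**Table 1.** Best ratio for minimum diameter placement.

| Loss allowed | General metrics [14] (if $\mathsf P\ne\mathsf{NP}$) | $\ell_q$ with $1\le q<\infty$ |
|---|---|---|
| Any constant | 2 | $J_q$ (if $\mathsf P\ne\mathsf{NP}$) |
| $2^{(\log n)^{1-\gamma}}$, $0<\gamma<1$ | 2 | $J_q$ (if $\mathsf{NP}$ is not in quasi-polynomial time) |
| $n^{c/\log\log n}$ | 2 | no fixed $\alpha<J_q$, for $c=c(q,\alpha)$ (under ETH) |
| $3p^\gamma$, small $\gamma>0$ | 2 | strictly below $J_q$ |

The two theorems do not determine the loss needed for one fixed ratio $\alpha<J_q$. In particular, we have not shown that a loss of $n^{c}$ is necessary for some $c=c(q,\alpha)>0$. The factor $\log\log n$ in Theorem 3.1 arises because each of the $k$ coordinates in Lemma 5.3 ranges over a cloud of polynomial size. It would disappear if $X^k$ could be replaced by an efficiently constructible subset of size $|X|^{O(1)}2^{O(k)}$ with the same two properties.
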